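# Private Federated Non-Convex Optimization by Client Agreement: Fewer Rounds and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many communication rounds record-level differential privacy costs in federated non-convex optimization. The best known local update methods pay a privacy error that decays like $1/\sqrt R$ in the number of rounds $R$, even if all clients have the same objective. We give an algorithm in the shuffled model that can remove this error: the clients use shared randomness to follow identical local trajectories, and release the common one by a private vote. With enough clients and local work, the round-dependent error in squared gradient norm is $\widetilde O(D_F\Lambda_*/R)$, where
$$\Lambda_*=\tau+\sqrt d\,\min\{\tau,\ L/(n\epsilon)\}.$$
Here $D_F$ is the initial gap, $\tau$ the heterogeneity, $L$ the smoothness, $d$ the dimension and $n$ the number of records per client. For $n\epsilon\ge d^{3/2}$ and $d\ge\widetilde\Omega(R^2)$, we prove that no private first-order algorithm improves the coefficient $\Lambda_*$, even with a trusted server.

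## 1 Introduction

Suppose that $M$ clients hold $n$ records each, and seek a stationary point of the non-convex objective
$$F(x)=\frac1M\sum_{m=1}^MF_m(x),\qquad F_m(x)=\frac1n\sum_{i=1}^nf(x;z_i^m),\qquad x\in\mathbb R^d.\tag{1.1}$$
They work under **intermittent communication**: there are $R$ rounds, and in each round a client may evaluate $T$ gradients. The server follows the protocol but is **untrusted**, so its whole view must satisfy **record-level differential privacy** (DP). A **shuffler** can anonymize the clients' messages.

Without privacy, local steps replace the smoothness $L$ by the heterogeneity $\tau$ in the rate $D_FL/R$ (Murata & Suzuki, 2021; Patel et al., 2022). CE-PSGM (Anonymous, Theorem 4.2) is a private counterpart. One client takes the local steps of each round and adds noise to protect its own records. This costs an extra error $D_FL\sqrt d/(\sqrt{RM}\,n\epsilon)$, which does not improve as $\tau\to0$. We investigate how much of this cost is necessary.

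**Table 1:** Round-dependent error with full gradients and many local steps, up to logarithms. Each upper bound also contains $(D_FLG)^{2/3}\xi^{4/3}+G^2\xi^2$, where $\xi=\sqrt d/(Mn\epsilon)$. The rows marked † were originally stated with $R/M$ in place of $1+R/M$; see Section 4.

| Method | Round-dependent error | Trusted server |
|---|---|---|
| Mini-batch methods (Lowy et al., 2023; Anonymous) | $\frac{D_F}{R}L$ | No |
| DIFF2-BVR-L-SGD† (Murata & Suzuki, 2023) | $\frac{D_F}{R}\big(\tau+\sqrt d\,\frac{L\sqrt{1+R/M}}{n\epsilon}\big)$ | Yes |
| CE-PSGM† (Anonymous) | $\frac{D_F}{R}\big(\tau+\sqrt d\,\frac{L\sqrt{1+R/M}}{n\epsilon}\big)$ | No |
| **Corollary 4.3** | $\frac{D_F}{R}\big(\tau+\sqrt d\min\big\{\tau,\frac{L\sqrt{1+R/M}}{n\epsilon}\big\}\big)$ | No |
| **Lower bound, Theorem 4.4** | $\frac{D_F}{R}\big(\tau+\sqrt d\min\big\{\tau,\frac{L}{n\epsilon}\big\}\big)$ | Allowed |

**Related work.** The closest results are those in Table 1. The accuracy $\xi^{4/3}$ is also known in the central model (Tran & Cutkosky, 2022; Arora et al., 2023). Lowy et al. (2024) improve it in low dimension using the exponential mechanism, without considering rounds. Gao et al. (2024) study private round complexity for convex losses. For non-private methods under Hessian similarity, Patel et al. (2022) prove a lower bound for zero-respecting algorithms, and Tovmasyan et al. (2026) give sharp rates for SCAFFOLD.

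Several of our tools are borrowed. Obtaining privacy from shared randomness and a private majority is due to Ghazi et al. (2021); see also Bun et al. (2023). Our rounding map is that of Charikar et al. (1998). Dyadic sums go back to Dwork et al. (2010), and were applied to gradient differences by Asi et al. (2021) and Arora et al. (2023). The lower bound draws on hidden chains (Carmon et al., 2020) and fingerprinting (Bun et al., 2014).

**Contributions.**

- We show that whole local trajectories can be made to coincide. The local privacy error is then at most $\sqrt d\,D_F\tau/R$, which does not involve $L$, $n$ or $\epsilon$. For very small $\tau$, the final accuracy improves from order $\xi^{4/3}$ to order $\xi^2$.
- With a single active client, the same algorithm recovers the CE-PSGM bound, including mini-batching, and reduces one of its terms by a factor $\sqrt{K/\epsilon}$, where $K$ is the number of local steps.
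- We prove a lower bound with the same coefficient $\Lambda_*$ for every $\tau\le L$. It allows all clients to work in parallel, and assumes privacy only of the final output.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, and $D_F$ for a known bound on $F(x_0)-\inf F$. Throughout, $0<\epsilon\le1$, $0<\delta\le1/2$, and
$$\iota=\lceil C_0\log(2MnRTd/(\epsilon\delta))\rceil,\qquad\delta_0=e^{-\iota},$$
where $C_0$ is a sufficiently large absolute constant. The symbols $\lesssim,\gtrsim$ hide fixed powers of $\iota$. The constants $c,C>0$ are absolute and independent of $C_0$. $\mathrm{CLIP}(a,B)$ is the projection of $a$ onto the ball of radius $B$.

## 2 Preliminaries

The assumptions are those used for CE-PSGM. Our privacy guarantee needs none of them.

**Assumption 2.1.** Every $f(\cdot;z)$ is $G$-Lipschitz.

**Assumption 2.2.** Every $\nabla f(\cdot;z)$ is $L$-Lipschitz.

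**Assumption 2.3.** $\|\nabla^2F_m(x)-\nabla^2F(x)\|\le\tau$ for all $m$ and $x$.

**Definition 2.4.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal M(D)\in O]\le e^\epsilon\,\mathbb P[\mathcal M(D')\in O]+\delta$ for every event $O$, whenever $D'$ is obtained from $D$ by replacing one record.

We use three primitives. The first is known.

**Lemma 2.5** (Cheu et al., 2022, Theorem 3.2). For $\epsilon'\le15$ and $\delta'<1/2$, there is a one-round shuffled protocol for summing vectors of norm at most $B$ in $\mathbb R^d$. The server's view is $(\epsilon',\delta')$-DP under replacement of one vector. The estimate is unbiased, with mean squared error $O(dB^2\log^2(d/\delta')/\epsilon'^2)$.

Let $T'=\min\{T,n\}$ and $\epsilon_0=\epsilon/(\iota^2\sqrt R)$. In a *call* on a vector-valued function $\varphi$ of a record, each client samples $T'$ records without replacement. The vectors $\mathrm{CLIP}(\varphi(z),B)$ are summed by Lemma 2.5 with $\epsilon'=\min\{1,n\epsilon_0/(2T')\}$ and $\delta'=\delta_0$, and the sum is divided by $MT'$. We write $\mathrm{MEAN}(\varphi,B,j)$ for the average of $j$ independent calls.

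**Lemma 2.6** (Shared rounding; Charikar et al., 1998). For $B,\gamma>0$, there is a random map $Q$ on the ball of radius $B$, with countable range, such that $\|Q(a)-a\|\le\gamma$ and
$$\mathbb P[Q(a)\ne Q(a')]\le2\sqrt d\,\|a-a'\|/\gamma.$$

The last primitive releases a nearly unanimous message. Its privacy cost is independent of the message length.

**Lemma 2.7** (Private vote). Let $M\ge\iota^7$ clients each hold a message from a countable set. There is a two-round shuffled protocol VOTE, returning a message or $\perp$, with these properties.

1. The server's view is $(40\iota^5/M,\ \iota^3\delta_0)$-DP under replacement of one message.
2. With probability at least $1-2\delta_0$, the output is $\perp$ or is held by at least $M/2$ clients.
3. If all but $M/(32\iota)$ clients hold the same message, the output is $\perp$ with probability at most $0.01$.

## 3 Methods

Let $T=Kb$, with $K$ local steps and batch size $b\le n$. Algorithm 1 has two modes. In **noise mode**, only client $1+(r\bmod M)$ is active in iteration $r$. In **vote mode**, all clients are active. Let $\ell_k$ be the largest power of two dividing $k$, and put $k^-=k-\ell_k$ and $0/\|0\|=0$.

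**Algorithm 1** Private local steps with noise or agreement

**Input:** $x_0$, mode, iteration count $J\le R$, restart period $q\le J$, path length $s$, step size $\eta=s/K$, and noise level $\sigma$ or rounding radius $\gamma$.

Perform $\iota$ independent runs from $x_0$. In each run, for $r=0,\dots,J-1$:

1. **Global estimator.** If $q$ divides $r$, set $v_r=\mathrm{MEAN}(\nabla f(x_r;\cdot),G,\lceil qR/J\rceil)$. Otherwise set
$$v_r=v_{r-1}+\mathrm{MEAN}\big(\nabla f(x_r;\cdot)-\nabla f(x_{r-1};\cdot),\,Ls,\,\lceil R/J\rceil\big).$$
2. **Broadcast** $(x_r,v_r)$. In vote mode, also publish fresh independent maps $Q_1,\dots,Q_{K-1}$ from Lemma 2.6, with $B=Ls$.
3. **Local steps.** Each active client sets $w_0=x_r$ and $g_0=v_r$, and iterates $w_{k+1}=w_k-\eta g_k/\|g_k\|$ for $0\le k<K$. For $k\ge1$, it obtains $g_k$ as follows.
   - Sample $b_k=\min\{n,\ell_kb\}$ records without replacement.
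   - Let $\Delta_k$ be the batch average of $\mathrm{CLIP}(\nabla f(w_k;z)-\nabla f(w_{k^-};z),\,L\eta\ell_k)$.
   - Set $\widetilde\Delta_k=\Delta_k+N(0,\sigma^2I)$ in noise mode, and $\widetilde\Delta_k=Q_k(\Delta_k)$ in vote mode.
   - Set $g_k=g_{k^-}+\widetilde\Delta_k$.
4. **Release.** A client's message is $(\widetilde\Delta_1,\dots,\widetilde\Delta_{K-1})$. It is sent directly in noise mode and submitted to VOTE in vote mode.
5. **Update.** The server reconstructs the path $w_{r,0},\dots,w_{r,K}$ from the released message. On $\perp$ it sets all these points to $x_r$. Let $x_{r+1}=w_{r,K}$.

At the end of run $j$, draw $\widehat x_j$ uniformly from $(w_{r,k})_{r<J,\,k<K}$, and set $\widehat v_j=\mathrm{MEAN}(\nabla f(\widehat x_j;\cdot),G,R)$.

**Output:** the candidate $\widetilde x=\widehat x_j$ with the smallest $\|\widehat v_j\|$.

On a non-convex objective, nearby trajectories can separate exponentially fast, so we make them exactly equal. The dyadic structure keeps this affordable. Each $g_k$ contains only $O(\log K)$ rounding errors, and the path segments behind the $\Delta_k$ have total length $O(s\log K)$. Hence both the error and the disagreement probability grow only logarithmically with $K$.

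## 4 Main results

Let $\chi=\mathbb 1\{b<n\}$ and
$$\nu^2=\xi^2+\chi\Big(\frac1{MTR}+\frac d{M^2T^2R}\Big).$$
In **noise mode**, set $\bar R=R$ and
$$\Lambda=\tau+\frac LK+\frac{\chi L}{\sqrt T}+L\sqrt d\Big(\frac1T+\frac{\sqrt{1+R/M}}{n\epsilon}\Big),\qquad\sigma=\iota^3Ls\Big(\frac1T+\frac{\sqrt{1+R/M}}{n\epsilon}\Big).$$
In **vote mode**, which requires $M\epsilon\ge\iota^7$, set
$$\bar R=\min\Big\{R,\Big\lfloor\frac{M^2\epsilon^2}{\iota^{14}}\Big\rfloor\Big\},\qquad\Lambda=\sqrt d\Big(\tau+\frac{\chi L}{\sqrt b}\Big)+\frac LK,\qquad\gamma=\iota^3\Lambda s.$$

**Theorem 4.1** (Privacy). In either mode, if $J\le\bar R$, the server's entire view in Algorithm 1 is $(\epsilon,\delta)$-DP. The algorithm uses $O(\iota^2R)$ rounds, with at most $T$ gradient evaluations per client per round.

**Theorem 4.2** (Utility). Under Assumptions 2.1–2.3, in either mode there are $J\le\bar R$, $q$ and $s$, given in Appendix A.2, such that
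$$\mathbb E\|\nabla F(\widetilde x)\|^2\lesssim\underbrace{\frac{D_F\Lambda}{\bar R}}_{\text{local steps}}+\underbrace{\min\Big\{(D_FLG)^{2/3}\nu^{4/3},\ G\nu\sqrt{D_F\Lambda}\Big\}+G^2\nu^2}_{\text{global estimator}}.$$

Taking the mode with the smaller $\Lambda$ gives the following bound.

**Corollary 4.3.** If $b=n$, $K\ge L/\tau$ and $R\le M^2\epsilon^2/\iota^{14}$, then
$$\mathbb E\|\nabla F(\widetilde x)\|^2\lesssim\frac{D_F}R\Big(\tau+\sqrt d\min\Big\{\tau,\frac{L\sqrt{1+R/M}}{n\epsilon}\Big\}\Big)+(D_FLG)^{2/3}\xi^{4/3}+G^2\xi^2.$$

Vote mode changes the number of rounds polynomially. Take $D_F,L,G$ to be constants, $\xi\le1$, and $M\epsilon\ge\iota^{21}n^2/d$. To reach accuracy $\xi^{4/3}$, the earlier local update bounds need $M\xi^{-2/3}\ge\xi^{-4/3}$ rounds. This is no better than mini-batch methods, even at $\tau=0$. For $\tau\le1/\sqrt d$, vote mode needs $\widetilde O(1+\sqrt d\,\tau\,\xi^{-4/3})$ rounds. At $\tau=1/\sqrt n$, for example, the leading term is smaller by a factor $\sqrt{n/d}$. Moreover, if $\sqrt d\,D_F\tau\le G^2\xi^2$, Theorem 4.2 gives error $\widetilde O(G^2\xi^2)$ in polylogarithmically many rounds.

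Noise mode can be compared with CE-PSGM term by term. That method requires $n\epsilon\lesssim\sqrt{TR/M}$ when its initial batch fits into $R$ rounds. In this range, $\nu^2\lesssim\xi^2+1/(MTR)$. For $R\ge M$, every term of our bound is therefore at most the corresponding CE-PSGM term. Its term $D_FL\sqrt d/(R\sqrt{K\epsilon}\,b)$ improves to $D_FL\sqrt d/(RKb)$. For $R<M$, the noise calibration of CE-PSGM uses $R/M$ where its privacy accounting has $\lceil R/M\rceil$. Table 1 restores the ceiling, which the next theorem shows is necessary.

For the lower bound, a record is any $G$-Lipschitz, $L$-smooth function. In an *$(R,T)$-algorithm*, each client makes $T$ adaptive value-and-gradient queries to its own records in each of $R$ rounds. After each round, all answers are revealed to everyone. The output is any randomized function of the answers. This model covers shufflers, secure aggregation and trusted servers.

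**Theorem 4.4** (Lower bound). Let $M\ge2$, $0<\tau\le L$, $\delta\le1/(Mn)$, $d\ge\iota^5R^2$ and $n\epsilon\ge d^{3/2}$. For every $(R,T)$-algorithm with an $(\epsilon,\delta)$-DP output $\widetilde x$, there is an instance satisfying Assumptions 2.1–2.3 and $F(0)-\inf F\le D_F$ on which, with probability at least $1/2$,
$$\|\nabla F(\widetilde x)\|^2\gtrsim\min\Big\{\frac{D_F}R\Big(\tau+\sqrt d\min\Big\{\tau,\frac L{n\epsilon}\Big\}\Big),\ \frac{dG^2}{n^2\epsilon^2}\Big\}.$$

The second entry of the outer minimum is the error with which a single client can privately estimate a mean. The theorem thus concerns accuracies that require pooling data. The last two terms of Corollary 4.3 decay polynomially in $M$, whereas the lower bound depends on $M$ only logarithmically. So, under the hypotheses of both results, the coefficient of $D_F/R$ is optimal up to logarithms whenever $R\le M$ or $\tau\le L/(n\epsilon)$. It has three phases:
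$$\Lambda_*\asymp\begin{cases}\sqrt d\,\tau,&\tau\le L/(n\epsilon),\\ L\sqrt d/(n\epsilon),&L/(n\epsilon)\le\tau\le L\sqrt d/(n\epsilon),\\ \tau,&\tau\ge L\sqrt d/(n\epsilon).\end{cases}$$

## 5 Conclusion and future work

With enough clients, agreement caps the price of privacy in rounds at a factor $\sqrt d$, and this factor can be necessary. Three questions remain.

- The bounds do not match when both $R>M$ and $\tau>L/(n\epsilon)$, or when $R$ exceeds about $M^2\epsilon^2$.
- The lower bound needs $n\epsilon\ge d^{3/2}$. For larger $d$, it applies only with $d$ replaced by $(n\epsilon)^{2/3}$, by restricting to a subspace.
- We count rounds and gradients, and evaluating the map in Lemma 2.6 takes time exponential in $d$. A randomly shifted grid of side $\gamma/\sqrt d$ takes linear time and has disagreement probability at most $d\|a-a'\|/\gamma$. With it, the same proofs give vote mode with $d$ in place of $\sqrt d$ in $\Lambda$.

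## A Appendix

### A.1 Proof of privacy guarantees

We collect the standard facts that we need.

**Lemma A.1.**

(a) (Dwork & Roth, 2014.) Adding $N(0,\sigma^2I)$ to a statistic of $\ell_2$-sensitivity $S$ is $(2\sqrt\iota S/\sigma,\delta_0)$-DP, provided $2\sqrt\iota S/\sigma<1$.

(b) (Balle et al., 2018.) Running an $(\epsilon',\delta')$-DP mechanism, with $\epsilon'\le1$, on $j$ of $n$ records sampled without replacement is $(2j\epsilon'/n,\delta')$-DP.

(c) (Kairouz et al., 2015.) An adaptive composition of $(\epsilon_i,\delta_i)$-DP mechanisms, with parameters fixed in advance, is $(V+\sqrt{2\iota V},\ \delta_0+\sum_i\delta_i)$-DP, where $V=\sum_i\epsilon_i^2$.

*Proof of Lemma 2.7.* Once the messages are fixed, draw a public pairwise independent hash $\pi$ into $\{\pm1\}^{2\iota}$. Let $\bar\pi$ be the average of the clients' hashes.

In the first round, estimate each coordinate of $\bar\pi$ by the median of $16\iota+1$ independent executions of Lemma 2.5 with parameters $(\iota^3/M,\delta_0)$. If the estimate is within $1/(8\iota)$ in $\ell_\infty$ of a sign vector $\pi^*$, broadcast $\pi^*$. Otherwise return $\perp$.

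In the second round, each client whose hash is $\pi^*$ sends $\mathrm{Poisson}(8/M)$ copies of its message through the shuffler. Return any received message, or $\perp$ if none arrives.

*Accuracy.* Each execution has variance at most $C/\iota^4$, so its error is at most $1/(16\iota)$ with probability at least $3/4$. By Hoeffding's inequality, all medians have this accuracy except with probability $2\iota e^{-2\iota}\le\delta_0$. Also, $\pi$ is injective on any $M+1$ fixed messages except with probability $\delta_0$.

On these events, a broadcast implies $\|\bar\pi-\pi^*\|_\infty\le3/(16\iota)$. In each coordinate, at most a fraction $3/(32\iota)$ of the clients then differ from $\pi^*$. So at least $13M/16$ clients have hash $\pi^*$, and they hold the same message. This proves part 2.

Under the hypothesis of part 3, $\bar\pi$ is within $1/(16\iota)$ of the common hash, so that hash is broadcast. No copy arrives with probability at most $e^{-6.5}$. This proves part 3.

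*Privacy.* By basic composition, the first-round view $W$ is $(34\iota^5/M,\,34\iota^2\delta_0)$-DP. Fix two neighboring inputs, with laws $\mathbb P$ and $\mathbb P'$. Suppose that $W$ is accurate for the first input, and that $\pi$ is injective on the messages of both.

If there is a second round, its view consists of $X$ copies of one message, which is the same under both inputs. Here $X$ is Poisson with mean $8j/M$ or $8j'/M$, where $j,j'\ge M/2$ and $|j-j'|\le1$. The log likelihood ratio is at most $(8+2X)/M$, and $\mathbb P[X>\iota]\le\delta_0$. For such $W$ and any event $O$, therefore,
$$\mathbb P[O\mid W]\le\min\{1,\ e^{(8+2\iota)/M}\,\mathbb P'[O\mid W]\}+\delta_0.$$
The other values of $W$ have probability at most $2\delta_0$. Take expectations, and apply the privacy of $W$ to the minimum, which is a $[0,1]$-valued function of $W$. This proves part 1. ∎

*Proof of Theorem 4.1.* A run makes at most
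$$\lceil J/q\rceil\lceil qR/J\rceil+J\lceil R/J\rceil+R\le7R$$
calls. By Lemmas 2.5 and A.1(b), each is $(\epsilon_0,\delta_0)$-DP. The calls of all runs contribute at most $7\epsilon^2/\iota^3$ to $V$. Grouping indices by the value of $\ell_k$ gives
$$\sum_{k<K}\ell_k\le\iota K,\qquad\sum_{k<K}\ell_k^2\le2K^2.\tag{A.1}$$

In noise mode, given the earlier releases, $\Delta_k$ has sensitivity $2L\eta\ell_k/b_k\le2Ls/T'$. By Lemma A.1(a,b), releasing $\widetilde\Delta_k$ is $(8\sqrt\iota L\eta\ell_k/(n\sigma),\delta_0)$-DP. The client that holds the changed record is active at most $\iota(1+R/M)$ times. Its releases contribute at most
$$\iota(1+R/M)\,\frac{128\,\iota L^2s^2}{n^2\sigma^2}\le\frac{128\epsilon^2}{\iota^4}.$$

In vote mode, condition on the earlier view, the rounding maps and the local batch indices. Changing one record changes at most one message. By Lemma 2.7, the votes contribute at most $\iota J(40\iota^5/M)^2\le1600\epsilon^2/\iota^3$.

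In both modes $V\le\epsilon^2/(8\iota)$, and the additive parameters total at most $C\iota^4RK\delta_0\le\delta$. Lemma A.1(c) proves privacy.

Finally, a call takes $O(1)$ rounds. By (A.1), the local steps of an iteration use at most $2\iota T$ gradients, so they fit into $O(\iota)$ rounds. ∎

### A.2 Proof of utility guarantees

*Proof of Lemma 2.6.* Draw independent uniform points $c_1,c_2,\dots$ in the ball of radius $B+\gamma$. Let $Q(a)$ be the first one within distance $\gamma$ of $a$.

Let $U,U'$ be the balls of radius $\gamma$ around $a,a'$. The two outputs agree if the first point in $U\cup U'$ lies in $U\cap U'$. Every line parallel to $a-a'$ meets $U\setminus U'$ in length at most $\|a-a'\|$. So the disagreement probability is at most
$$\frac{2\operatorname{vol}(U\setminus U')}{\operatorname{vol}(U)}\le\frac{2\|a-a'\|V_{d-1}}{\gamma V_d}\le\frac{2\sqrt d\,\|a-a'\|}\gamma,$$
where $V_d$ is the volume of the unit ball in $\mathbb R^d$. ∎

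Under Assumptions 2.1 and 2.2, clipping is never active, since $\|w_k-w_{k^-}\|\le\eta\ell_k$ and $\|x_r-x_{r-1}\|\le s$. Set $q=\min\{J,\lceil G/(Ls)\rceil\}$.

**Lemma A.2.** $\mathbb E\|v_r-\nabla F(x_r)\|^2\lesssim\nu^2\big(G^2+JG\min\{G,Ls\}\big)$.

*Proof.* A call with radius $B$ is unbiased. Its sampling variance is at most $\chi B^2/(MT)$. Lemma 2.5 adds variance $\lesssim dB^2/(MT'\epsilon')^2$, where $1/(T'\epsilon')=\max\{1/T',2/(n\epsilon_0)\}$. The total is $\lesssim B^2R\nu^2$.

The error of $v_r$ is a martingale sum of one restart error and at most $q-1$ increment errors. Its second moment is thus $\lesssim J\nu^2\big(G^2/q+(q-1)L^2s^2\big)$. Our choice of $q$ gives
$$G^2/q\le G^2/J+G\min\{G,Ls\},\qquad(q-1)L^2s^2\le G\min\{G,Ls\}.\qquad∎$$

Let $E_r^m=\frac1K\sum_{k<K}\|g_k-\nabla F(w_k)\|$, computed along the path of an active client $m$ in iteration $r$. Let $I_r$ indicate that this iteration releases a message.

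**Lemma A.3.** $\mathbb EE_r^m\lesssim\mathbb E\|v_r-\nabla F(x_r)\|+\Lambda s$, and $\mathbb P[I_r=0]\le0.02$.

*Proof.* Put $\Delta_k^*=\nabla F(w_k)-\nabla F(w_{k^-})$. The batch is fresh and $\nabla(F_m-F)$ is $\tau$-Lipschitz. So, conditionally on the earlier steps,
$$\mathbb E\|\Delta_k-\Delta_k^*\|\le\eta\ell_k\Big(\tau+\frac{\chi L}{\sqrt{\ell_kb}}\Big)\le s\Big(\tau+\frac{\chi L}{\sqrt T}\Big)\le\Lambda s.\tag{A.2}$$
Also, $\mathbb E\|\widetilde\Delta_k-\Delta_k\|$ is at most $\sigma\sqrt d$ or $\gamma$, and hence at most $\iota^3\Lambda s$. Unroll $g_k=g_{k^-}+\widetilde\Delta_k$. This writes $g_k-\nabla F(w_k)$ as $v_r-\nabla F(x_r)$ plus at most $\iota$ terms of the form $\widetilde\Delta_i-\Delta_i^*$. The first claim follows.

The second claim concerns only vote mode. Define a reference path that uses the same maps $Q_k$, applied to exact differences of $\nabla F$. A client's iterates equal the reference iterates until their rounded differences first disagree. The map $Q_k$ is independent of both its arguments. By Lemma 2.6, (A.1) and the first inequality of (A.2), a disagreement occurs with probability at most
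$$\frac{2\sqrt d}\gamma\sum_{k<K}\eta\ell_k\Big(\tau+\frac{\chi L}{\sqrt b}\Big)\le\frac2{\iota^2}.$$
By Markov's inequality, more than $M/(32\iota)$ clients leave the reference path with probability at most $64/\iota\le0.01$. Now apply part 3 of Lemma 2.7. ∎

*Proof of Theorem 4.2.* As in Cutkosky & Mehta (2020), smoothness gives, for each normalized step,
$$F(w_{k+1})\le F(w_k)-\eta\|\nabla F(w_k)\|+2\eta\|g_k-\nabla F(w_k)\|+L\eta^2/2.$$
Let $E_r$ be the average gradient error on the released path. Summing over one run,
$$\frac1{JK}\sum_{r<J}\sum_{k<K}I_r\|\nabla F(w_{r,k})\|\le\frac{D_F}{Js}+\frac{Ls}{2K}+\frac2J\sum_{r<J}I_rE_r.\tag{A.3}$$

In noise mode, $E_r=E_r^m$ for the active client. In vote mode, let $\mathcal G$ be the event that part 2 of Lemma 2.7 holds throughout the run, so that $\mathbb P[\mathcal G]\ge0.99$. On $\mathcal G$, each released path belongs to at least half of the clients. Hence $I_rE_r\le\frac2M\sum_mE_r^m$. In noise mode, let $\mathcal G$ be the sure event.

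By Lemmas A.2 and A.3, the left side of (A.3), multiplied by $\mathbb 1_{\mathcal G}$, has expectation at most some
$$\alpha\lesssim\frac{D_F}{Js}+\Lambda s+G\nu+\nu\sqrt{JG\min\{G,Ls\}}.\tag{A.4}$$
Therefore $\mathbb P[\|\nabla F(\widehat x_j)\|>4\alpha]\le0.01+0.02+0.25<1/2$.

The selected candidate satisfies
$$\|\nabla F(\widetilde x)\|\le\min_j\|\nabla F(\widehat x_j)\|+2\max_j\|\widehat v_j-\nabla F(\widehat x_j)\|.$$
The runs are independent, and each $\widehat v_j$ has mean squared error $\lesssim G^2\nu^2$. Thus
$$\mathbb E\|\nabla F(\widetilde x)\|^2\lesssim\alpha^2+2^{-\iota}G^2+G^2\nu^2\lesssim\alpha^2+G^2\nu^2.$$

It remains to choose $J$ and $s$ in (A.4). We use the better of two choices.

- Take $J=\bar R$ and $Js=\min\{\sqrt{D_FJ/\Lambda},\ (D_F^2/(GL\nu^2))^{1/3}\}$. Then $\alpha^2\lesssim D_F\Lambda/\bar R+(D_FLG)^{2/3}\nu^{4/3}+G^2\nu^2$.
- Take $J=\min\{\bar R,\lceil\sqrt{D_F\Lambda}/(G\nu)\rceil\}$ and $Js=\sqrt{D_FJ/\Lambda}$. Then $\alpha^2\lesssim D_F\Lambda/J+JG^2\nu^2\lesssim D_F\Lambda/\bar R+G\nu\sqrt{D_F\Lambda}+G^2\nu^2$. ∎

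### A.3 Proof of the lower bound

The hard instance has $N=R+1$ stages. Stage $t$ reveals a hidden key $e_t$ to any query that is correlated with a direction $u_t$ and avoids certain traps. Every client can nearly find $u_t$, but a client working alone falls into a trap. Traps may contain stationary points. However, each trap can be located only with one particular record, so a private algorithm cannot output a point inside it.

Notation in this subsection is local. Assume that $d$ is even, ignoring one coordinate otherwise, and write $x=(y,w)\in\mathbb R^{d/2}\times\mathbb R^{d/2}$. Set
$$p=\lceil1/\epsilon\rceil,\qquad n'=\lfloor n/p\rfloor\ge d,\qquad\theta=\iota/\sqrt d,\qquad\kappa=(n'-1)\theta.$$
We extend the algorithm arbitrarily to answer sequences that come from no valid instance.

**Hints and traps.** First consider one client and one stage. Draw $\bar h,\zeta_1,\dots,\zeta_{n'}$ independently from $N(0,\frac2dI_{d/2})$. Independently, draw a uniform subset $I\subset[n']$ of size $2\iota$. With $\bar\zeta$ the mean of the $\zeta_i$, define
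$$Z_i=\sqrt{\tfrac{n'}{n'-1}}\,(\zeta_i-\bar\zeta),\qquad h_i=\bar h+\kappa Z_i,\qquad u=\frac1{n'-2\iota}\sum_{i\notin I}h_i.$$
The *hints* $h_i$ have average $\bar h$. For $i\in I$, define the *trap* $a_i$ and an auxiliary vector $\widetilde a_i$ by
$$a_i=(h_i-u)/\kappa+\theta u,\qquad\widetilde a_i=Z_i+\theta\bar h.$$
For $j\ne i$, the cross-covariance of $\widetilde a_i$ and $h_j$ is proportional to $\theta-\kappa/(n'-1)=0$. These vectors are jointly Gaussian, so
$$\widetilde a_i\text{ is independent of }(h_j)_{j\ne i}.\tag{A.5}$$

Independently for each $t\in[N]$, draw $u_t$ from the law of $u$. Then draw each client's variables $((h^m_{t,i})_i,I_t^m)$ independently from their conditional law given $u=u_t$. Each client's marginal law is the one above. Let $\mathcal T_t$ be the set of all $2\iota M$ traps of stage $t$.

Let $\mathcal E$ be the event that, for every client and stage,
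$$\big|\|\bar h\|-1\big|\le10^{-3},\qquad\max_i\|Z_i\|\le2,\qquad\sum_i\langle Z_i,y\rangle^2\le\frac{40n'}d\|y\|^2\ \text{ for all }y.\tag{A.6}$$
A standard Gaussian $j\times k$ matrix has norm at most $\sqrt j+\sqrt k+\lambda$ except with probability $e^{-\lambda^2/2}$. This and chi-square concentration give $\mathbb P[\mathcal E^c]\le CMNn\,e^{-cd}\le0.01$.

We have $u-\bar h=-\frac\kappa{n'-2\iota}\sum_{i\in I}Z_i$ and $a_i-\widetilde a_i=(1/\kappa-\theta)(\bar h-u)$, with $1/\kappa\le\theta$. So on $\mathcal E$,
$$\|u-\bar h\|\le8\iota^2/\sqrt d\le10^{-4},\qquad\|a_i-\widetilde a_i\|\le10^{-4}\theta,\qquad\|a_i\|\le3.\tag{A.7}$$

**The losses.** Let $e_1,\dots,e_N$ be an independent, uniformly random orthonormal family in $\mathbb R^{d/2}$. For $S\subseteq[N]$, put $e_S=\sum_{t\in S}e_t$. Set $A=10^4$, $\rho=2\sqrt N$ and $\eta=1/(60A\sqrt N)$. Fix the following smooth functions.

- $\psi$ is nonincreasing, equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and has $|\psi'|\le2$.
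- $\Omega_r$ is radial, increasing and $1$-smooth. It equals $\|\cdot\|^2/2$ up to radius $2r$, and its gradient norm lies in $[2r,3r]$ beyond that radius.
- $\phi$ vanishes on $(-\infty,\eta]$ and satisfies $0\le\phi'\le1$, $0\le\phi''\le2$ and $|\phi'(\mu)-\min\{1,2\mu_+\}|\le6\eta$. To obtain $\phi'$, mollify $\min\{1,2(\mu-2\eta)_+\}$ at radius $\eta$.

Define
$$H(w)=\Omega_\rho(w)-\psi(\|w\|/\rho)\sum_{t}\phi(\langle e_t,w\rangle),\qquad\beta_t(w)=\sum_{S:\ \min([N]\setminus S)=t}\psi(8\|w-e_S\|),$$
$$\Sigma_t(y)=\sum_{a\in\mathcal T_t}\big(20\langle a,y\rangle/\theta-1\big)_+^{\iota},\qquad\Gamma_t(y)=\big(1-\psi(4\langle u_t,y\rangle)\big)\,\psi(\Sigma_t(y)).$$
The bumps around the points $e_S$ have disjoint supports.

Split the records of client $m$ into $n'$ groups of size $p$ and a remainder. A record in group $i$ has $\widetilde h_t=\frac n{pn'}h^m_{t,i}$, and a record in the remainder has $\widetilde h_t=0$. Its loss is
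$$f(y,w)=AH(w)+\Omega_{10}(y)-\psi(\|y\|/10)\sum_{t=1}^N\beta_t(w)\Big[\langle\widetilde h_t,y\rangle+\Gamma_t(y)\langle e_t,w\rangle\Big].\tag{A.8}$$
Thus $F_m$ has the same form with $\bar h_t^m$ in place of $\widetilde h_t$, and $F$ has it with $\bar h_t=\frac1M\sum_m\bar h_t^m$.

**Lemma A.4.** On $\mathcal E$, every loss is twice continuously differentiable, $B$-Lipschitz and $B$-smooth, where $B=C\iota n\epsilon/\sqrt d$. The heterogeneity is at most $C\iota^2/\sqrt d$, and $F(0)-\inf F\le CN$.

*Proof.* The sum in $H$ is at most $\sqrt N\|w\|$, with gradient norm at most $\sqrt N$ and Hessian norm at most $2$. So $H$ is $C$-smooth and $C\sqrt N$-Lipschitz, and $H\ge-N/2$.

We have $|\mathcal T_t|\le e^\iota$. Wherever $\Sigma_t\le2$, Hölder's inequality therefore bounds the corresponding sums with exponents $\iota-1$ and $\iota-2$ by $2e^2$. Hence $\|\nabla\Gamma_t\|\le C\iota/\theta=C\sqrt d$ and $\|\nabla^2\Gamma_t\|\le Cd$.

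At most one bump is nonzero at any point. On its support $|\langle e_t,w\rangle|\le1/4$. Since $\|\widetilde h_t\|\le C\kappa$ and $N\le d\le n\epsilon/\sqrt d$, the bounds on each loss follow.

The difference $F_m-F$ involves only the vectors $\bar h_t^m-\bar h_t$, so (A.7) gives the heterogeneity bound. Finally, for $F$ the bracket in (A.8) is at most $21$ in absolute value wherever its prefactor is nonzero. So $F\ge-AN/2-21$, while $F(0)=0$. ∎

Say that $(y,w)$ *misses* $e_j$ if $\|w\|>2\rho$ or $|\langle e_j,w\rangle|<\eta$. Say that it *avoids* a trap $a$ if $\|y\|>20$ or $\langle a,y\rangle<\theta/20$.

**Lemma A.5.** On $\mathcal E$, a point that misses $e_N$ and avoids all traps has $\|\nabla F\|\ge0.1$.

*Proof.* If $\|w\|\ge\rho$, all bumps vanish near $w$, and the radial derivative of $H$ is at least $\rho-\sqrt N\ge1$.

Suppose that $\|w\|<\rho$. The identity $|\mu-\min\{1,2\mu_+\}|=\operatorname{dist}(\mu,\{0,1\})$ gives
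$$\|\nabla H(w)\|\ge\min_S\|w-e_S\|-6\eta\sqrt N.$$
If this minimum is at least $1/8$, then $\|\nabla_wF\|\ge A/10-(16\cdot21+1)>1$.

Otherwise $\|w-e_S\|<1/8$ for some $S$, and $N\notin S$ because the point misses $e_N$. Let $t=\min([N]\setminus S)$ and $\mu=\langle e_t,w\rangle$. Then $\beta_t=1$ near $w$, and
$$\langle e_t,\nabla_wF\rangle\le-A|\mu|+6A\eta-\psi(\|y\|/10)\Gamma_t(y).$$
Assume for contradiction that $\|\nabla F\|<0.1$. Then
$$A|\mu|+\psi(\|y\|/10)\Gamma_t(y)\le0.2.\tag{A.9}$$
If $\|y\|>20$, then $\|\nabla_yF\|\ge20$, so we must have $\|y\|\le20$. Since all traps are avoided, $\Sigma_t$ vanishes near $y$, and $|\mu|\|\nabla\Gamma_t(y)\|\le9|\mu|\le10^{-3}$.

If $\|y\|\ge10$, then $\|\nabla_yF\|\ge10-0.2\cdot21-1.01>1$. So $\|y\|<10$, and $\nabla_yF=y-\bar h_t-\mu\nabla\Gamma_t(y)$. It follows that $\|y-u_t\|\le0.11$, and hence $\langle u_t,y\rangle>1/2$. Thus $\Gamma_t(y)=1$, contradicting (A.9). ∎

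**Lemma A.6.** The probability that $\mathcal E$ holds and the output does not miss $e_N$ is at most $0.01$.

*Proof.* Let $\mathcal F_t$ be generated by the algorithm's coins and by the keys, hints and sets $I$ of stages $1,\dots,t$. Obtain $f^{(t)}$ from (A.8) by deleting:

- the terms $\phi(\langle e_j,w\rangle)$ with $j\ge t$;
- the bumps with $S\not\subseteq[t-1]$;
- the term $\Gamma_t(y)\langle e_t,w\rangle$.

Consider an ideal execution in which the queries of round $t$ are answered by $f^{(t)}$. By induction, all answers through round $t$ are $\mathcal F_t$-measurable. The round-$t$ queries of client $m$ depend only on $\mathcal F_{t-1}$ and on its own hints $(h^m_{t,i})_i$.

Condition on these variables, and fix one such query $(y,w)$. Each $e_j$ with $j\ge t$ is uniform on the unit sphere of a subspace of dimension at least $d/4$. So the query misses $e_j$ except with probability $2e^{-cd\eta^2/\rho^2}\le\delta_0$, using $d\ge\iota^5R^2$. In the same way, the ideal output misses $e_N$ except with probability $\delta_0$.

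Under this conditioning, $I_t^m$ is still uniform. Suppose that $\|y\|\le20$ and that this client's hints satisfy (A.6). Then the fraction of indices with $|\langle Z_i,y\rangle|>\theta/100$ is at most $C/\iota^2\le1/2$. So, except with probability $2^{-2\iota}$, some $i\in I_t^m$ has $\langle Z_i,y\rangle\ge-\theta/100$. If also $\langle u_t,y\rangle\ge1/4$, then (A.7) gives
$$\langle a_i,y\rangle\ge\theta\,(0.248-0.01-0.002)>\theta/5,$$
and so $\Sigma_t(y)>2$. Thus either $\langle u_t,y\rangle<1/4$ or $\Sigma_t(y)>2$. In both cases $\Gamma_t$ vanishes near $y$.

Summed over all queries, the exceptional events have probability at most $0.01$. On $\mathcal E$ and outside these events, every deleted term vanishes near the query at which it was deleted. The real and ideal executions then coincide. ∎

**Lemma A.7.** Suppose that the output is $(\epsilon,\delta)$-DP on datasets of $B$-Lipschitz, $B$-smooth losses. The probability that $\mathcal E$ holds and the output fails to avoid some trap is at most $0.01$.

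*Proof.* Fix $t$, $m$ and $j\le2\iota$. Let $i$ be the $j$-th element of $I_t^m$, with trap $a=a_i$. From the dataset $D$, form $D'$ by replacing the $p$ records in group $i$ of client $m$ with the zero function. Form $D''$ from $D'$ by deleting $a$ from $\mathcal T_t$ in every loss.

The vector $u_t$ is a function of $I_t^m$ and of hints other than $h^m_{t,i}$. So are this client's other traps of stage $t$. The other clients' variables are conditionally independent of this client's variables given $u_t$. By (A.5), conditionally on $I_t^m$, $D''$ and the algorithm's coins,
$$\widetilde a_i\sim N\big(0,\tfrac2d(1+\theta^2)I_{d/2}\big).$$

Run the algorithm on $D''$. Each of its at most $MRT+1$ query or output points with $\|y\|\le20$ satisfies $\langle\widetilde a_i,y\rangle\le\theta/40$, except with probability $e^{-c\iota^2}\le\delta_0$. On $\mathcal E$, all these points then avoid $a$, by (A.7). The execution on $D'$ is therefore identical to that on $D''$, and its output avoids $a$.

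For every realization in $\mathcal E$, the datasets $D$ and $D'$ are valid and differ in $p$ records, where $p\epsilon\le2$. Applying the definition of DP $p$ times and averaging gives
$$\mathbb P[\mathcal E,\ \text{the output on }D\text{ does not avoid }a]\le e^2\big((MRT+1)\delta_0+p\delta\big).$$
Sum over the $2\iota MN$ traps, and use $Mp\delta\le2/(n\epsilon)\le2d^{-3/2}$. ∎

*Proof of Theorem 4.4.* Replace each loss by $x\mapsto(\alpha^2/\lambda)f(\lambda x/\alpha)$. This multiplies values by $\alpha^2/\lambda$, gradients by $\alpha$ and Hessians by $\lambda$. Choose
$$\lambda=\min\{c\sqrt d\,\tau/\iota^2,\ L/B\},\qquad\alpha^2=\min\{c\lambda D_F/N,\ G^2/B^2\}.$$
By Lemma A.4, every realization in $\mathcal E$ now satisfies the assumptions. By Lemmas A.5–A.7, with probability at least $0.97$ the event $\mathcal E$ holds and $\|\nabla F(\widetilde x)\|\ge\alpha/10$. So for some fixed realization in $\mathcal E$, with probability at least $1/2$,
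$$\|\nabla F(\widetilde x)\|^2\gtrsim\min\Big\{\frac{D_F\sqrt d}R\min\Big\{\tau,\frac L{n\epsilon}\Big\},\ \frac{dG^2}{n^2\epsilon^2}\Big\}.\tag{A.10}$$

For the term $D_F\tau/R$ we use the usual odd–even split (see Patel et al., 2022), which needs no privacy. Give every record of client $m$ the loss
$$AH(w)-3\sum_{t\equiv m\ (\mathrm{mod}\ 2)}\beta_t(w)\langle e_t,w\rangle.$$
The smoothness and heterogeneity are at most $C$, the Lipschitz constant is at most $C\sqrt N$, and the gap is at most $CN$. In $F$, each term $-\beta_t(w)\langle e_t,w\rangle$ has a coefficient in $[1,2]$. The first two cases in the proof of Lemma A.5 apply as before. In the last case, $\langle e_t,\nabla_wF\rangle\le0.1-1$. So every point that misses $e_N$ has $\|\nabla F\|\ge0.1$.

For client $m$ in round $t$, let $t'\in\{t-1,t\}$ have the parity of $m$. Answer its queries after deleting the $\phi$-terms with index above $t'$ and the bumps with $S\not\subseteq[t']$. This client has no term of index $t'+1$ in the displayed sum, so the answers depend only on $e_1,\dots,e_{t'}$. By the spherical bound used in Lemma A.6, with probability at least $0.99$ all queries miss their deleted keys and the output misses $e_N$. On this event the real execution is the same.

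Now rescale with $\lambda=c\tau$ and $\alpha^2=c'\min\{D_F\tau,G^2\}/N$, for a small absolute constant $c'$. Since $1/N\ge d/(n\epsilon)^2$, this gives the lower bound $\min\{D_F\tau/R,\ dG^2/(n\epsilon)^2\}$ up to a constant. Taking the larger of this bound and (A.10) proves the theorem. ∎
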